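# Shuffling Control Variates: A Privacy Threshold for DP-SCAFFOLD at 2 log₂ M Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-SCAFFOLD (Noble, Bellet and Dieuleveut, 2022) trains a model privately on the heterogeneous data of $M$ users. Its guarantee towards the server is weaker by a factor $\sqrt M$ than its guarantee towards a third party, and its authors suggest adding a shuffler to amplify privacy. We determine how much a shuffler can gain under full participation, as the number of rounds grows. The answer depends on the number $b$ of coordinates that are shuffled together. If $b\le 2\log_2M-3$, the server asymptotically learns only the aggregates, and the whole factor $\sqrt M$ is gained. If $b\ge2\log_2M+C$ for an absolute constant $C$, the server can link each user's messages over all but a bounded number of rounds, and with enough records per user essentially nothing is gained. DP-FedAvg has no such threshold. The two algorithms are equally private towards the server without a shuffler, but with one, either can be better than the other by a factor $\sqrt M$.

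## 1 INTRODUCTION

Federated Learning (FL) must cope with users whose data differ widely, and with a server that may inspect what they send. Control variates address the first difficulty (Karimireddy et al., 2020), and Differential Privacy (DP) addresses the second. Noble et al. (2022) combined the two in DP-SCAFFOLD, where each user keeps a noisy gradient estimate $c_i^t$ and uploads its increment $c_i^t-c_i^{t-1}$. They observed that these increments cost no more privacy than the updates of DP-FedAvg, because the server already knows $c_i^{t-1}$.

With $M$ users who all participate, their privacy parameter is $\epsilon$ towards a third party and $\epsilon\sqrt M$ towards the server. Their Section 4.1 proposes to amplify privacy with a *shuffler*, which hides the sender of each message. However, a server behind a shuffler no longer knows $c_i^{t-1}$, and each noise vector enters two consecutive messages with opposite signs. Amplification theorems that compose rounds with fresh randomness therefore do not apply.

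This reuse of noise has two opposite effects. It correlates a user's messages, which helps the server to link them. It also makes those messages additive shares of the control variate, and shuffled shares can hide everything except their total. We show that one effect or the other prevails completely, according to the number $b$ of coordinates in a shuffled packet.

Let $\mu$ be the Gaussian privacy parameter towards the server without shuffling, so that ideal secure aggregation gives $\mu/\sqrt M$. As the number of rounds $T$ grows, we prove the following.

- **Short packets (Theorem 4.1).** If $b\le2\log_2(M/e)$, or $b=1$, the server's view can be simulated from the aggregates. The privacy parameter tends to $\mu/\sqrt M$.
- **Long packets (Theorem 4.2).** If $b\ge2\log_2M+38$ and $b$ exceeds an absolute constant, the server recovers all $M$ message streams, apart from a number of final rounds that does not depend on $T$. The privacy curve is the unshuffled one, up to a term exponentially small in the number of records per user.
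- **Comparison with DP-FedAvg (Proposition 4.1, Theorem 4.3).** Shuffled DP-FedAvg attains $\mu/\sqrt M$ for every $b$. When heterogeneity is allowed to dominate the noise, it falls back to $\mu$ on problems where DP-SCAFFOLD with short packets keeps $\mu/\sqrt M$.

Section 2 discusses earlier work. Section 3 defines the algorithms and the privacy model. Section 4 states the results and sketches their proofs, and Section 5 concludes. Complete proofs are in the appendix.

## 2 RELATED WORK

**Federated learning & shuffling.** Amplification by shuffling was developed by Erlingsson et al. (2019), Cheu et al. (2019), Balle et al. (2019) and Feldman et al. (2021). Girgis et al. (2021) and Liew and Takahashi (2022) apply it to iterative training by composing freshly randomized rounds. Erlingsson et al. (2020) cut reports into separately shuffled fragments, and Riya et al. (2026) measure the linkability of shuffled updates experimentally.

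**Secure summation & shuffling.** In the split-and-mix protocol of Ishai et al. (2006), each user sends uniform additive shares of an element of a finite group. The leftover hash lemma shows that only the sum is revealed. Balle et al. (2020) and Ghazi et al. (2020) reduced the number of shares. Our Lemma B.3 borrows their collision argument, including the use of graph connectivity by Balle et al. In our setting the shares are dictated by the optimizer. They are Gaussian and dependent, and the conclusion fails once their dimension is too large.

**Matching correlated data.** Dai et al. (2019) showed that two Gaussian databases of size $M$ can be aligned exactly at mutual information about $2\log M$ per pair. For two consecutive rounds of DP-SCAFFOLD, this means $b\approx9.6\log_2M$. Kunisky and Niles-Weed (2022) study geometric matching, motivated by particle tracking. Wee et al. (2026) and Wang and Hu (2026) quantify the benefit of several views. The latter count the ways in which a candidate tuple can mix objects, and our count of false tracks is of the same kind. We need exact recovery over arbitrarily many rounds at fixed $M$, for which we use fractional moments in the manner of Gallager (1965).

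**Summary.** We know of no earlier privacy analysis of shuffled control variates. Matching thresholds do not supply one, since a server that cannot recover the matching may still learn a record.

## 3 SHUFFLED DP-SCAFFOLD

### 3.1 Federated Learning Framework

There are $M\ge2$ users with $R$ records each, and the model lies in $\mathbb R^d$. Per-record gradients are clipped to norm $\mathcal C$, and $g_i(x)$ denotes their average over the records of user $i$. Except in Proposition 4.2, all users take part in every round.

In round $t$, user $i$ starts from $y_i^0=x^{t-1}$ and takes $K$ local steps. At step $k$, it averages the clipped gradients at $y_i^{k-1}$ over a fresh uniform batch of $sR$ records and adds $\mathcal N(0,K\sigma^2I_d)$ noise. Call the result $\tilde H_i^k$. The updates of DP-SCAFFOLD are

$$y_i^k=y_i^{k-1}-\eta_l\big(\tilde H_i^k-c_i^{t-1}+c^{t-1}\big),\qquad c_i^t=\frac1K\sum_{k=1}^K\tilde H_i^k,$$

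$$c^t=\frac1M\sum_{i=1}^Mc_i^t,\qquad x^t=x^{t-1}-K\eta_l\eta_g\,c^t,$$

with $c_i^0=c^0=0$. A warm start amounts to a first round with step size zero, which all our proofs allow.

The *message* of user $i$ is $c_i^t-c_i^{t-1}$. The original algorithm also uploads $y_i^K-x^{t-1}=-K\eta_l(c_i^t-c_i^{t-1}+c^{t-1})$, which the server can compute from the message coordinate by coordinate. DP-FedAvg omits the correction $c^{t-1}-c_i^{t-1}$, and its message is $c_i^t$ up to scaling.

### 3.2 Privacy Model

The coordinates are divided into $d/b$ *packets* of size $b$. For each round and each packet, the server receives the multiset of the $M$ messages restricted to that packet. The usual single-message shuffler is the case $b=d$. The collection of these multisets is the *view*. It determines the aggregates $(c^t)$ and the models $(x^t)$.

We set

$$\sigma=\frac{2\mathcal C\sqrt T}{\mu R}.$$

In the notation of Noble et al. this is $\sigma_g=s\sqrt{TK}/\mu$, and their calibration takes $\mu$ equal to $\epsilon\sqrt M$ divided by logarithmic factors.

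**Assumption 1.** Either $K=1$, or every $g_i$ is $\nu$-Lipschitz and $\eta_l=O(1/T)$.

The first case allows arbitrary losses and step sizes. The second covers the setting of the convex utility theorem of Noble et al. Unless stated otherwise, $T\to\infty$ while $M,R,K,s,d,b,\mathcal C,\mu,\nu$ and $\epsilon\ge0$ stay fixed. Implied constants may depend on these, and $\tilde O$ also hides powers of $\log T$.

Two datasets are neighbors if they differ in one record. Let $\delta_T(\epsilon)$ be the least $\delta$ such that the view is $(\epsilon,\delta)$-DP for every loss allowed by Assumption 1. We compare it with the privacy curve of the pair $\mathcal N(0,1)$, $\mathcal N(\mu,1)$:

$$G_\mu(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\,\Phi(-\epsilon/\mu-\mu/2).$$

An adaptive composition of $T$ Gaussian mechanisms, each with sensitivity at most $\mu/\sqrt T$ standard deviations, is $(\epsilon,G_\mu(\epsilon))$-DP for all $\epsilon\ge0$ (Dong et al., 2022).

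## 4 THEORETICAL ANALYSIS

We first record the baselines, and then treat the two sides of the threshold.

**Proposition 4.1 (Baselines).** *Under Assumption 1:*

1. *Without a shuffler, $\delta_T(\epsilon)\to G_\mu(\epsilon)$ for both algorithms.*
2. *If the server sees only $(c^t)_{t\le T}$, then $\delta_T(\epsilon)\to G_{\mu/\sqrt M}(\epsilon)$ for both algorithms.*
3. *For shuffled DP-FedAvg with any packet size, $\delta_T(\epsilon)\to G_{\mu/\sqrt M}(\epsilon)$.*

### 4.1 Short Packets

**Theorem 4.1 (Full amplification).** *Suppose that Assumption 1 holds and that*

$$2^{b(M-1)/2}<M!.\tag{1}$$

*There is a simulator, independent of the loss and the data, that takes $(c^t)_{t\le T}$ as input and produces the view of shuffled DP-SCAFFOLD within total variation distance $\tilde O(T^{-1/4})$. Consequently,*

$$\delta_T(\epsilon)=G_{\mu/\sqrt M}(\epsilon)+\tilde O(T^{-1/4}).$$

Condition (1) holds when $b\le2\log_2(M/e)$, because $M!\ge(M/e)^M$. It also holds when $b=1$, for every $M\ge2$.

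**Sketch of proof.** A shuffle has entropy $\log M!$, and the correlations between rounds reveal at most $\frac{b(M-1)}2\log2$ of it per round. Under (1), exponentially many assignments of messages to users remain plausible. The low-order digits of the messages act as a hash function, which spreads the control variates implied by these assignments over a very fine grid.

This lets us couple two executions with identical views so that, within $\mathrm{polylog}(T)$ rounds, two users have exchanged control variates to accuracy $T^{-3/2}$. They can then exchange roles for the rest of training. Repeating such exchanges averages out the differences between users.

### 4.2 Long Packets

**Theorem 4.2 (No amplification).** *There is an absolute constant $b_0$ such that the following holds for shuffled DP-SCAFFOLD whenever $b\ge\max(b_0,\,2\log_2M+38)$.*

1. *For every $\gamma>0$ there is an $n_0$, independent of $T$, such that the server recovers the unordered set of the $M$ sequences $(c_i^t)_{t\le T-n_0}$, restricted to a given packet, with probability at least $1-\gamma$. One procedure works for all losses, datasets and step sizes.*
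2. *Under Assumption 1,*

$$G_\mu(\epsilon)-(1+e^\epsilon)Me^{-\mu^2(R-1)^2/4}\le\liminf_{T\to\infty}\delta_T(\epsilon)\le\limsup_{T\to\infty}\delta_T(\epsilon)\le G_\mu(\epsilon).$$

*The lower bound holds already for a linear loss.*

The constants can be improved for particular $M$. For $M=100$, Theorem 4.1 covers $b\le10$, and the conclusions of Theorem 4.2 hold at $b=30$ (Appendix C).

**Sketch of proof.** The server considers every *track*, meaning a choice of one message per round. The partial sums of a true track stay bounded in mean square. A false track consists of runs borrowed from different users. A run of length $k$ can be chosen in $M$ ways and costs a likelihood factor of roughly $(k+1)^{-b/2}$. Runs of length one dominate, which leads to the condition that $M2^{-b/2}$ be small. We show that the error probabilities are summable over the time at which a track first goes wrong, so the guarantee is uniform in $T$.

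**Extension to user sampling.** For larger packets, a simple test links messages under any participation pattern. As in the original algorithm, absent users keep their control variates.

**Proposition 4.2.** *Suppose that the participants are chosen independently of the noise and that $\mathcal C\le\sigma\sqrt b/25$. With probability at least $1-2(MT)^2e^{-cb}$, where $c>0$ is absolute, two messages are consecutive messages of one user if and only if their inner product on a given packet is below $-\sigma^2b/2$.*

### 4.3 Strong Heterogeneity

For fixed $R$, the noise in a round eventually exceeds the differences between users. If $R$ grows quickly with $T$, these differences identify the sender of each DP-FedAvg message. Control variates can cancel them.

**Theorem 4.3 (Reverse separation).** *Let $K=s=1$. Restrict $\delta_T$ to losses $\psi(x)+\langle x,\xi\rangle$, where $\xi$ is the record and all gradients have norm at most $\mathcal C$. Let $R/\sqrt{T\log T}\to\infty$. Then $\delta_T(\epsilon)\to G_\mu(\epsilon)$ for shuffled DP-FedAvg with any $b$. Under (1), $\delta_T(\epsilon)\to G_{\mu/\sqrt M}(\epsilon)$ for shuffled DP-SCAFFOLD.*

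**Take-away messages.** In the convex utility bound of Noble et al., the privacy term has order $D_0\mathcal C\sqrt d/(\mu R\sqrt M)$, where $D_0$ is the initial distance to a minimizer. Suppose we require parameter $\mu_0$ towards the server, with $\mu_0R\gg\sqrt{\log M}$. Shuffling whole high-dimensional messages leaves this term at $D_0\mathcal C\sqrt d/(\mu_0R\sqrt M)$. Shuffling the same numbers in short packets lowers it to $D_0\mathcal C\sqrt d/(\mu_0RM)$.

## 5 CONCLUSION

The effect of a shuffler on DP-SCAFFOLD changes from that of secure aggregation to essentially nothing at packet size $2\log_2M+O(1)$. The results have several limits. A window of bounded width remains undecided. The constants in Theorem 4.1 are not explicit, so it gives no numerical guarantee at a prescribed $T$. The decoder in Theorem 4.2 uses exhaustive search. Under user sampling we prove only Proposition 4.2, and the exact threshold there is open.

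## ORGANIZATION OF THE APPENDIX

Appendix A reduces both algorithms to a Gaussian model and proves Proposition 4.1. Appendix B proves Theorems 4.1 and 4.3. Appendix C proves Theorem 4.2 and Proposition 4.2. Notation introduced in Appendix B or C is local to it.

## A PRELIMINARIES

Arrays have one row per user and carry the Euclidean norm. We write $[z]$ for the multiset of rows of $z$. Permutations act by $(\pi z)_{\pi(i)}=z_i$. We use three standard facts.

- Shifting a standard Gaussian vector by $a$ changes its law by at most $\|a\|$ in total variation (TV).
- Changing each of two laws by at most $\gamma$ in TV changes their privacy curve at $\epsilon$ by at most $(1+e^\epsilon)\gamma$.
- Suppose that $a$ consists of independent mean-zero blocks with norms at most $\rho_j$, and let $a'$ be an independent copy. Gaussian integration and Hoeffding's lemma give

$$1+\chi^2\big(\mathbb E_a\,\mathcal N(a,I)\,\big\|\,\mathcal N(0,I)\big)=\mathbb E\,e^{\langle a,a'\rangle}\le\exp\Big(\tfrac12\sum_j\rho_j^4\Big).\tag{2}$$

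### A.1 The Ideal Process

The *ideal process* is $c_i^t=g_i(x^{t-1})+\sigma Z_i^t$, with independent standard Gaussian vectors $Z_i^t$ and the same server update.

**Lemma A.1.** *Under Assumption 1, for either algorithm, the law of $(c_i^t)_{i,t}$ is within $O(T^{-1/2})$ in TV of the ideal process, uniformly in the loss and the data.*

*Proof.* All iterates are functions of the noisy gradients. Given the earlier ones, $\tilde H_i^k$ has a Gaussian mixture law $P$ with mean $g_i(y)$, where $y=y_i^{k-1}$. The ideal process results from replacing $P$ by $\mathcal N(g_i(x^{t-1}),K\sigma^2I)$. The KL divergence of $P$ from this law equals

$$\mathrm{KL}\big(P\,\|\,\mathcal N(g_i(y),K\sigma^2I)\big)+\frac{\|g_i(y)-g_i(x^{t-1})\|^2}{2K\sigma^2}.$$

By (2) and $\mathrm{KL}\le\log(1+\chi^2)$, the first term is at most $\frac12(4\mathcal C^2/(K\sigma^2))^2=O(T^{-2})$. The second vanishes if $K=1$. Otherwise its expectation is $O(T^{-2})$, since $\mathbb E\|y-x^{t-1}\|^2=O(\eta_l^2(\mathcal C^2+\sigma^2))$. Sum over the $TMK$ steps and apply Pinsker's inequality. ∎

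**The simulator.** Call a deterministic sequence of arrays $a=(a^t)_{t\le T}$ *$A$-balanced* if $\sum_ia_i^t=0$ and $\|a^t\|\le A/\sqrt T$ for all $t$.

In the ideal process, $(c^t)$ and $(x^t)$ are functions of the row averages $(\bar Z^t)$, which are independent of the centered noises. Conditionally on the aggregates, we therefore have

$$c_i^t=c^t+\sigma\big(a_i^t+Z_i^t-\bar Z^t\big),\tag{3}$$

where $a$ is $A$-balanced with $A=\mu R\sqrt M/2$, and the centered noises keep their original law. The simulator samples (3) with $a=0$, forms the messages and shuffles them.

For a sequence $z$ of arrays in $(\mathbb R^b)^M$, put

$$\mathsf V(z)=\big(z^1,[z^2-z^1],\dots,[z^T-z^{T-1}]\big).$$

Packets are conditionally independent in (3). Centering, and adding a common vector to all rows, can both be carried out on multisets. Thus, with $Z$ a standard Gaussian sequence, the conditional simulation error is at most the sum over packets of

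$$\mathrm{TV}\big(\mathsf V(Z+a),\mathsf V(Z)\big)\tag{4}$$

for DP-SCAFFOLD. For DP-FedAvg the same holds with $([z^t])_t$ in place of $\mathsf V(z)$.

**Lemma A.2.** *Let $a$ be $A$-balanced, and divide the rounds into blocks of length at most $\ell$. Obtain $a^\tau$ by applying an independent uniform permutation of the users on each block. Then $\mathrm{TV}(Z+a^\tau,Z)\le(e^{A^4\ell/(2T)}-1)^{1/2}$.*

*Proof.* The blocks of $a^\tau$ are independent and have mean zero. Their squared norms are at most $A^2\ell/T$ and sum to at most $A^2$. Apply (2). ∎

### A.2 Proof of Proposition 4.1

By Lemma A.1 it suffices to treat the ideal process. One round is a Gaussian mechanism with sensitivity $2\mathcal C/R$ and noise $\sigma$, a ratio of $\mu/\sqrt T$. For the aggregate, the ratio is $\mu/\sqrt{MT}$. Composition gives the upper bounds in parts 1 and 2.

Both are attained by the following *linear instance*. The loss is $\langle x,\xi\rangle$. All records of users $2,\dots,M$ equal $-\mathcal Ce_1$. User 1 has $R-1$ records $\mathcal Ce_1$, and its last record is $\mathcal Ce_1$ in one dataset and $-\mathcal Ce_1$ in the other.

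For part 3, permuting $a^t$ separately in each round leaves the law of $([Z^t+a^t])_t$ unchanged. Lemma A.2 with $\ell=1$ bounds the simulation error by $O(T^{-1/2})$. The view also determines the aggregates, so part 2 gives the limit. ∎

## B PROOFS FOR SHORT PACKETS

Assume (1). Our aim is the following bound on (4).

**Proposition B.1.** *For fixed $A$, uniformly over $A$-balanced sequences $a$, $\mathrm{TV}(\mathsf V(Z+a),\mathsf V(Z))=\tilde O(T^{-1/4})$.*

Below, $c$ and $C$ denote positive constants that depend only on $M$ and $b$. They may change from line to line.

### B.1 Entropy of the Assignment

Let $V_m=\{z\in(\mathbb R^b)^m:\sum_iz_i=0\}$. Take independent standard Gaussian vectors $Z^0,\dots,Z^k$ in $V_m$. Independently, take a uniform *assignment* $\pi=(\pi_1,\dots,\pi_k)$, where each $\pi_t$ is a permutation of the $m$ users. Define

$$Y^t=\pi_t(Z^t-Z^{t-1}),\qquad O=(Z^0,Y^1,\dots,Y^k),\qquad H_k(m)=H(\pi\mid O).$$

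The observation and the first $j$ permutations determine $Z^j$. The chain rule then gives $H_{j+k}(m)\le H_j(m)+H_k(m)$. Hence $h(m)=\lim_kH_k(m)/k$ exists and equals $\inf_kH_k(m)/k$. Clearly $h(1)=0$.

**Lemma B.1.** $h(M)\ge\log M!-\frac{b(M-1)}2\log2>0$.

*Proof.* We have $H_k(M)=k\log M!-I(\pi;Y^1,\dots,Y^k\mid Z^0)$. Let $h_0$ be the differential entropy of a standard Gaussian in $V_M$. Each $Y^t$ is Gaussian with covariance $2I$ on $V_M$. So the entropy of $(Y^t)_t$ given $Z^0$ is at most $k(h_0+\frac{b(M-1)}2\log2)$. Given $(Z^0,\pi)$, the sequence $(Y^t)_t$ is a volume-preserving affine image of $(Z^1,\dots,Z^k)$, and has entropy $kh_0$. Subtracting bounds the mutual information. ∎

From now on, $m\in\{2,\dots,M\}$ is the **smallest** integer with $h:=h(m)>0$. Put $V=V_m$ and $n=\dim V$. For small $r>0$, set

$$k=\lceil(8n/h)\log(1/r)\rceil,\qquad N=(rk^3)^{-n}.$$

Let $w$ be the posterior law of the assignment given $O$.

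Two assignments $\pi,\pi'$ define a graph on the $m$ users, with edges $\{\pi_t^{-1}(j),\pi_t'^{-1}(j)\}$ for all $t$ and $j$. Call the assignments *linked* if this graph is connected. Given $O$, call $\pi$ *good* if the assignments not linked to it have total $w$-mass at most $r^n$.

**Lemma B.2.** *For all small $r$, the true assignment is good with probability at least $c$.*

*Proof.* Let $X=-\log w(\pi)$, so that $\mathbb EX\ge hk$. There are $(m!)^k$ assignments, hence $\mathbb P(X>k\log m!+x)\le e^{-x}$ for $x\ge0$. It follows that

$$hk\le hk/2+k\log(m!)\,\mathbb P(X>hk/2)+1.$$

Thus $w(\pi)\le e^{-hk/2}$ with probability at least $c$.

For a nonempty proper set $S$ of users, let $J_S=(\pi_t(S))_{t\le k}$. Let $w_S$ be the posterior probability of the true value of $J_S$. Given $J_S$, the assignment is determined by the relative orders it induces on $S$ and on its complement.

The orders on $S$ are uniform and independent of $Z$. The centered restriction of $Z^t$ to $S$ is standard Gaussian in $V_{|S|}$. Moreover, $(O,J_S)$ determines the observation of this smaller system. The same is true of the complement. By minimality of $m$,

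$$\mathbb E\log\frac{w_S}{w(\pi)}=H(\pi\mid O,J_S)\le H_k(|S|)+H_k(m-|S|)=o(k).$$

The logarithm is nonnegative. By Markov's inequality, with probability $1-o(1)$ we have $w_S\le e^{hk/4}w(\pi)$ for every such $S$.

If $\pi'$ is not linked to $\pi$, a component $S$ of their graph satisfies $\pi_t'(S)=\pi_t(S)$ for all $t$. With probability at least $c-o(1)$, the mass of such assignments is therefore at most $\sum_Sw_S\le2^me^{-hk/4}\le r^n$. ∎

### B.2 Spreading of the Endpoint

Partition $V$ into half-open cubes of side $r$. Given $O$, call a cube *light* if it contains $Z^k$ with posterior probability at most $1/N$.

**Lemma B.3.** *For all small $r$, $Z^k$ lies in a light cube with probability at least $c$.*

*Proof.* Let $\mathcal L(O)$ be the union of the cubes that are not light. It consists of at most $N$ cubes.

Put $\rho=k^{-2}$. Draw independent standard Gaussians $\Xi^1,\dots,\Xi^k$ in $V$, independent of $(Z,\pi)$, and define

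$$\tilde Z^t=Z^t+\rho\sum_{j\le t}\pi_j^{-1}\Xi^j.$$

Given $(\pi,\Xi)$, this is a shift of $Z$. The mean squared norm of the shift is at most $n\rho^2k^2$, so the laws of $(\tilde Z,\pi)$ and $(Z,\pi)$ are within $\sqrt n/k$ in TV. The perturbed observation is $\tilde O=(Z^0,(Y^t+\rho\Xi^t)_t)$. It suffices to prove that $\mathbb P(\tilde Z^k\notin\mathcal L(\tilde O))\ge c$.

For any assignment $\pi'$, let $e(\pi')=Z^0+\sum_t\pi_t'^{-1}(Y^t+\rho\Xi^t)$. Then $\tilde Z^k=e(\pi)$, and the posterior of $\pi$ given $(O,\Xi)$ is still $w$.

Fix $O$ and two linked assignments $\pi',\pi''$. The vector $e(\pi')-e(\pi'')$ is Gaussian, and its inner product with $v\in V$ has variance

$$\rho^2\sum_{t,j}\big\|v_{\pi_t'^{-1}(j)}-v_{\pi_t''^{-1}(j)}\big\|^2\ge c\rho^2\|v\|^2.$$

The inequality holds because each of the finitely many connected simple graphs on $m$ vertices has a positive spectral gap. Hence the two endpoints share a cube with probability at most $C(r/\rho)^n$.

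For a cube $Q$, let $\lambda(Q)$ be the $w$-mass of the good assignments $\pi'$ with $e(\pi')\in Q$. Separating unlinked and linked pairs gives

$$\mathbb E\sum_Q\lambda(Q)^2\le r^n+C(r/\rho)^n.$$

By the Cauchy–Schwarz inequality,

$$\mathbb P\big(\pi\text{ is good},\ \tilde Z^k\in\mathcal L(\tilde O)\big)\le\big(CN(rk^2)^n\big)^{1/2}=O(k^{-n/2}).$$

Lemma B.2 completes the proof. ∎

### B.3 Exchanging Two Users

**Lemma B.4.** *Let $\tau$ be a transposition of two of the $M$ users, and let $r$ be small. There is a coupling of two standard Gaussian sequences $(Z^t)_{t=0}^{k+1}$ and $(Z'^t)_{t=0}^{k+1}$ in $(\mathbb R^b)^M$, with a success event of probability at least $ck^{-3n}$, such that:*

1. *$Z^0=Z'^0$, and $[Z^t-Z^{t-1}]=[Z'^t-Z'^{t-1}]$ for all $t$;*
2. *on success, $\|Z'^{k+1}-\tau Z^{k+1}\|\le r$;*
3. *otherwise, $Z=Z'$.*

*Proof.* Choose $m$ users including the two that are exchanged, and identify $V$ with the zero-sum arrays supported on them. Permutations of these users fix $V^\perp$ pointwise. We use identical components in $V^\perp$, so it remains to construct the coupling in $V$.

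Draw $O$, and then two paths $z,z'$ on times $0,\dots,k$ independently from the posterior. Let $P_2$ be the law of $(O,z,z')$. Each path is standard Gaussian, and the two have the same start and the same multisets of increments. Let $\mathcal E$ be the event that both endpoints lie in light cubes and have norm at most $B$. For a large constant $B$, Lemma B.3 and Jensen's inequality give $P_2(\mathcal E)\ge c$.

Choose a permutation $\kappa$ such that $\tau^{-1}\kappa$ is an $m$-cycle. Then $\kappa-\tau$ is invertible on $V$. For a constant $\alpha>0$, consider the measure

$$\alpha N\,\mathbf 1_{\mathcal E}\,\mathbf 1\big\{\|z'^k-\tau z^k+(\kappa-\tau)u\|\le r\big\}\,dP_2\,du,\qquad u\in V.$$

Extend the paths by $z^{k+1}=z^k+u$ and $z'^{k+1}=z'^k+\kappa u$. Let $\Gamma$ be the resulting measure on pairs of paths. It is carried by pairs satisfying property 1 and the inequality in property 2. Integrating over $u$ shows that its mass is at least $c\alpha Nr^n=c\alpha k^{-3n}$.

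We next bound its marginals. Given $(O,z,u)$, the constraint places $z'^k$ in a ball of radius $r$, which meets at most $3^n$ cubes. Since $z'^k$ must also lie in a light cube, this has conditional probability at most $3^n/N$. The first marginal of $\Gamma$ thus has density at most $3^n\alpha$ with respect to the product of the law of $(z^0,\dots,z^k)$ and Lebesgue measure for $z^{k+1}$.

On the support of $\Gamma$, both $u$ and $z^{k+1}$ are bounded by a constant. For small enough $\alpha$, the first marginal is therefore dominated by the standard Gaussian path law $P$. The same argument applies to the second marginal, because $\tau$ and $\kappa$ are isometries.

Since $\tau^2$ is the identity, the conditions in properties 1 and 2 are symmetric in the two paths. Average $\Gamma$ with its transpose. The two marginals of this average equal one measure $P_1\le P$. Declare this part to be success, and complete it by the diagonal coupling of $P-P_1$. ∎

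Now take $r=T^{-3/2}$. With $c$ from Lemma B.4, let $L=(k+2)\lceil c^{-1}k^{3n}\log T\rceil$. This is polylogarithmic in $T$.

**Lemma B.5.** *Suppose that a deterministic sequence $a$ vanishes on an interval $I$ of $L$ rounds. Obtain $a'$ by applying one permutation of the users to all rounds after $I$. Then, for large $T$,*

$$\mathrm{TV}\big(\mathsf V(Z+a),\mathsf V(Z+a')\big)\le2M/T.$$

*Proof.* A permutation is a product of fewer than $M$ transpositions. It therefore suffices to prove the bound $2/T$ for a transposition $\tau$.

Take $Z'=Z$ before $I$. Cut $I$ into segments of $k+2$ rounds, and use independent copies of the coupling of Lemma B.4 on successive segments until one succeeds. The probability that none succeeds is at most $1/T$. In that case, take $Z'=Z$ afterwards.

If the first successful segment ends at $t_*$, draw $Z^t$ afresh for $t>t_*$ and put $Z'^t=\tau Z^t$. Given the joint past, each new piece of either sequence is standard Gaussian. So both $Z$ and $Z'$ are standard Gaussian sequences.

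Define $Z''$ by adding $Z'^{t_*}-\tau Z^{t_*}$ to $Z'^t$ for all $t>t_*$, with $Z''=Z'$ if there is no success. Conditioning on the history up to $t_*$ gives $\mathrm{TV}(Z'',Z')\le r\sqrt T=1/T$.

On success, we claim that $\mathsf V(Z+a)=\mathsf V(Z''+a')$. The two sequences coincide up to the first round of the successful segment. Inside that segment, $a=a'=0$ and the multisets of increments agree. After $t_*$, each increment of the second sequence is $\tau$ applied to the increment of the first. This proves the claim and the lemma. ∎

**Proof of Proposition B.1.** Divide the rounds into blocks of length between $\sqrt T$ and $3\sqrt T$. Set $a$ to zero on the first $L$ rounds of each block. This changes the law of $Z+a$ by at most $A\sqrt L\,T^{-1/4}$ in TV.

Apply Lemma B.5 once per block. Any choice of one permutation for each block then changes the law of $\mathsf V(Z+a)$ by at most $2M/\sqrt T$. Average over uniform choices. By Lemma A.2, the resulting mixture is within $O(T^{-1/4})$ of the law of $\mathsf V(Z)$. ∎

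### B.4 Proofs of Theorems 4.1 and 4.3

**Theorem 4.1.** Proposition B.1 bounds (4) uniformly in the aggregates, and Lemma A.1 transfers the bound to the algorithm. The view determines the aggregates and can be simulated from them. Its privacy curve is therefore within $\tilde O(T^{-1/4})$ of that of the ideal aggregates, whose worst case is $G_{\mu/\sqrt M}$ by Appendix A.2. ∎

**Theorem 4.3.** For DP-FedAvg, use the linear instance. In each round, the mean first coordinate of user 1 exceeds that of every other user by at least $\sigma\mu(R-1)/\sqrt T$. User 1 thus has the largest first coordinate in every round, except with probability at most $MTe^{-\mu^2(R-1)^2/(4T)}\to0$. The server recovers that coordinate of its messages, so $\delta_T(\epsilon)\to G_\mu(\epsilon)$.

For DP-SCAFFOLD, fix neighbors $D,D'$, and let $\bar\xi_i$ be the mean record of user $i$ in $D$. Under both datasets,

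$$c_i^t=\nabla\psi(x^{t-1})+\bar\xi_i+\sigma X_i^t.$$

Here $X^t=Z^t$ under $D$ and $X^t=Z^t+\Delta$ under $D'$. The array $\Delta$ has at most one nonzero row, of norm at most $\mu/\sqrt T$.

The view is the same function of $\mathsf V(X)$, taken packet by packet, under both datasets. Indeed, $\mathsf V(X)$ determines $X^1$ and all row sums, and hence all models. From the second round on, $\bar\xi_i$ cancels in the message.

Let $\bar\Delta$ have every row equal to the average row of $\Delta$. Proposition B.1 with $A=\mu$ lets us replace $\Delta$ by $\bar\Delta$ at a cost $\tilde O(T^{-1/4})$, uniformly in $R$. Since $\sqrt T\|\bar\Delta\|\le\mu/\sqrt M$, the upper bound follows. The aggregates of the linear instance give the matching lower bound. ∎

## C PROOFS FOR LONG PACKETS

### C.1 A Test for Tracks

Let $S_0,\dots,S_n$ be independent standard Gaussians in $\mathbb R^b$, with density $\phi$. Put $z=S_0$ and $v_t=S_t-S_{t-1}$. Let $p_n$ be the density of $(z,v_1,\dots,v_n)$, and let $q_k$ be that of $(v_1,\dots,v_k)$. Expectations in this subsection are under $p_n$.

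A composition $\mathbf k=(k_1,\dots,k_J)$ of $n$ cuts $v$ into consecutive segments $v_{(1)},\dots,v_{(J)}$. Set $\bar M=e^{-13}2^{b/2}$. The hypothesis of Theorem 4.2 gives $\bar M\ge M$, since $2^{19}>e^{13}$. Define

$$q_{\mathbf k}=\phi(z)\prod_jq_{k_j}(v_{(j)}),\qquad W_{\mathbf k}=\bar M^J\,\frac{q_{\mathbf k}}{p_n},\qquad\Lambda_n=\sum_{\mathbf k}W_{\mathbf k},\qquad u_n=\mathbb E\min(1,\Lambda_n).$$

**Lemma C.1.** *For $0<\theta<1$,*

$$\mathbb EW_{\mathbf k}^\theta\le\prod_{j=1}^J\bar M^\theta(1-\theta^2)^{-b/2}(k_j+1)^{-\theta b/2}.$$

*Proof.* In one coordinate, the covariance $\Sigma$ of $p_n$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Its determinant is 1. The covariance $\Sigma'$ of $q_{\mathbf k}$ replaces the off-diagonal entry at the start of each segment by zero. Its determinant is $\prod_j(k_j+1)$. Gaussian integration gives

$$\int p_n^{1-\theta}q_{\mathbf k}^\theta=\left(\frac{(\det\Sigma)^\theta(\det\Sigma')^{1-\theta}}{\det(\theta\Sigma+(1-\theta)\Sigma')}\right)^{b/2}.$$

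The leading minors of the matrix in the denominator satisfy $D_{-1}=D_0=1$ and $D_t=2D_{t-1}-\alpha_t^2D_{t-2}$. Here $\alpha_t=\theta$ at the start of a segment, and $\alpha_t=1$ elsewhere. By induction the minors are nondecreasing.

At the start of a segment, $D_t-D_{t-1}\ge(1-\theta^2)D_{t-1}$, and this difference stays constant along the segment. A segment of length $k$ therefore multiplies the minor by at least $1+k(1-\theta^2)\ge(1-\theta^2)(k+1)$. ∎

**Lemma C.2.** *If $b$ exceeds an absolute constant $b_0$, then $\sum_nu_n<\infty$.*

*Proof.* Set $\theta=12/b$, $k_0=\lfloor b^{1/4}\rfloor$ and $\omega=1/(10k_0)$. Asymptotic notation in this proof refers to $b\to\infty$.

**Step 1: removing intermediate lengths.** Call a composition *coarse* if each part equals 1 or exceeds $k_0$. Every composition arises from a unique coarse one by merging disjoint intervals of unit parts, each of length between 2 and $k_0$. Merging an interval $I$ multiplies $W_{\mathbf k}$ by

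$$F_I=\frac{q_{|I|}(v_I)}{\bar M^{|I|-1}\prod_{t\in I}q_1(v_t)}.$$

Consequently,

$$\Lambda_n\le\sum_{\mathbf k\text{ coarse}}W_{\mathbf k}\Pi_{\mathbf k},\qquad\Pi_{\mathbf k}=\prod_I(1+F_I),$$

where the product runs over the at most $k_0J$ intervals that can be merged in $\mathbf k$.

**Step 2: bounding $\Pi_{\mathbf k}$.** Let $|I|=k\in[2,k_0]$. The one-coordinate covariance of $v_I$ has eigenvalues $\lambda_j\in(0,4)$, with sum $2k$ and product $k+1$. For independent $\chi^2_b$ variables $X_j$,

$$\log F_I=13(k-1)-\frac b2\log\frac{k+1}2+\frac12\sum_{j=1}^k\Big(\frac{\lambda_j}2-1\Big)X_j.$$

The numbers $\lambda_j/2-1$ lie in $(-1,1)$ and sum to zero. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we obtain

$$\log\mathbb EF_I^\omega\le13\omega k-\frac{\omega b}2\log\frac32+\frac{\omega^2kb}2\le1.3-0.15\,\omega b.$$

Group the intervals by length and by left endpoint modulo $k_0+1$. There are at most $k_0^2$ groups. Within a group, the $F_I$ depend on disjoint sets of the $S_t$, so they are independent. For large $b$ we have $2\theta k_0^2\le\omega$. Hölder's inequality across the groups then gives

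$$\mathbb E\Pi_{\mathbf k}^{2\theta}\le\prod_I\mathbb E(1+F_I)^\omega\le\big(1+e^{1.3-0.15\omega b}\big)^{k_0J}=\big(1+o(1/b)\big)^J.$$

**Step 3: summing over compositions.** We have $u_n\le\mathbb E\Lambda_n^\theta$. Use subadditivity of $x\mapsto x^\theta$, the Cauchy–Schwarz inequality, and Lemma C.1 with exponent $2\theta$. This yields $u_n\le\sum_{\mathbf k\text{ coarse}}\prod_j\beta_{k_j}$, where, uniformly in $k$,

$$\beta_k=\big(1+o(1/b)\big)\bar M^\theta(1-4\theta^2)^{-b/4}(k+1)^{-6}=\Big(\frac2{k+1}\Big)^6e^{(-156+144+o(1))/b}.$$

Hence

$$\beta:=\beta_1+\sum_{k>k_0}\beta_k=1-\frac{12}b+o(1/b)+O(b^{-5/4}),$$

which is less than 1 for large $b$. Finally, $\sum_nu_n\le\sum_{J\ge1}\beta^J<\infty$. ∎

**Remark.** The proof below uses only $\bar M\ge M$ and $\sum_nu_n<\infty$. For $\bar M=M=100$ and $b=30$, Lemma C.1 with $\theta=1/5$ gives summability directly, because $100^{1/5}(0.96)^{-15}(\zeta(3)-1)<0.94$.

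### C.2 Proof of Theorem 4.2

**The decoder.** Work in one packet and divide all messages by $\sigma$. A track $(v^1,\dots,v^T)$ passes test $n$ if

$$\Lambda_n\big(v^1+\dots+v^{T-n};\ v^{T-n+1},\dots,v^T\big)\le1.$$

For each first-round message, the decoder selects a track that starts there and passes all tests with $n_0\le n<T$, if one exists. It outputs the partial sums of these tracks.

**Zero gradients.** Suppose first that $c_i^t/\sigma=Z_i^t$ are independent standard Gaussians. The true track of user $i$ fails test $n$ with probability $\mathbb P(\Lambda_n>1)$.

Consider a fixed sequence of senders that equals $i$ through round $T-n$ and differs from $i$ in the next round. Its last $n$ entries split into maximal runs of one sender, with lengths $\mathbf k=(k_1,\dots,k_J)$. A run of user $j$ on rounds $t+1,\dots,t+k$ involves only $Z_j^t,\dots,Z_j^{t+k}$. Two runs of the same user are separated by at least one round. Distinct runs therefore involve disjoint noises, and none involves $Z_i^{T-n}$. The argument of $\Lambda_n$ thus has density $q_{\mathbf k}$.

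At most $M^J\le\bar M^J$ sequences have run lengths $\mathbf k$. The expected number of such tracks that pass test $n$ is at most

$$\sum_{\mathbf k}\bar M^J\int_{\{\Lambda_n\le1\}}q_{\mathbf k}=\mathbb E\big[\Lambda_n\mathbf 1\{\Lambda_n\le1\}\big].$$

The two error terms add up to $u_n$. All $M$ output tracks are therefore correct through round $T-n_0$, except with probability at most $M\sum_{n\ge n_0}u_n$.

**General gradients.** Condition on the batches. Given the past, each of the $TMK$ noisy gradients is Gaussian with covariance $K\sigma^2I$ and a mean of norm at most $\mathcal C$. By successive conditioning, their likelihood ratio relative to zero gradients has second moment at most $e^{TM\mathcal C^2/\sigma^2}=e^{M\mu^2R^2/4}$. By the Cauchy–Schwarz inequality, the decoder fails with probability at most

$$\Big(e^{M\mu^2R^2/4}\,M\sum_{n\ge n_0}u_n\Big)^{1/2}.$$

This bound does not depend on $T$, and it tends to zero as $n_0\to\infty$ by Lemma C.2. Part 1 follows.

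**Privacy.** The upper bound in part 2 follows from Proposition 4.1 by post-processing. For the lower bound, take the linear instance and $n_0=\lceil\sqrt T\rceil$, and put $T'=T-n_0$. With probability $1-o(1)$, the server computes $\max_iU_i$, where

$$U_i=\frac1{\sigma\sqrt{T'}}\sum_{t\le T'}\langle c_i^t,e_1\rangle.$$

By Lemma A.1 we may pass to the ideal process, where the $U_i$ are independent Gaussians of variance 1. For $i\ge2$ their means tend to $-\mu R/2$. The mean of $U_1$ tends to $\mu R/2$ under one dataset and to $\mu R/2-\mu$ under the other.

Under either dataset, $\max_iU_i\ne U_1$ with probability at most $Me^{-\mu^2(R-1)^2/4}+o(1)$. The privacy curve of $U_1$ tends to $G_\mu$, which proves the lower bound. ∎

### C.3 Proof of Proposition 4.2

On the given packet, each refreshed control variate divided by $\sigma$ is a fresh standard Gaussian plus a vector of norm at most $\sqrt b/25$. There are at most $MT$ such Gaussians. By Bernstein's inequality, with the stated probability, all their squared norms are within $b/16$ of $b$ and all their pairwise inner products are within $b/16$ of zero.

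On this event, the noise part of each normalized message has norm at most $\frac32\sqrt b$. The noise parts of two distinct messages have inner product within $b/4$ of $-b$ if they are consecutive messages of one user, and within $b/4$ of zero otherwise. The gradient parts have norm at most $\frac2{25}\sqrt b$. They change the inner product by at most $\big(\frac6{25}+\frac4{625}\big)b<b/4$. The threshold $-b/2$ therefore separates the two cases. ∎
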